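# A complexity trichotomy for forgetting under eight belief revision operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A revision can be forgotten without loss when the rest of its sequence produces the same doxastic state. Checking this was known to be $\mathrm{D}^p$-hard and in $\Delta^p_2$. Its complexity is determined for every nonempty subset of eight revision operators: coNP-complete for 3 subsets, $\Theta^p_2$-complete for 6 and $\Delta^p_2$-complete for the other 246. The same holds for the first revision from the flat doxastic state, except that severe revision alone drops to $\Theta^p_2$-complete. From the flat state, any fixed number $m$ of Horn revisions of total size $N$ is checked in time $O(N^m)$. For $m\ge2$, this exponent is optimal for lexicographic revisions under the Strong Exponential Time Hypothesis.

## 1 Introduction

An agent with bounded memory cannot keep its whole history of revisions. Dropping one is harmless when the others lead to the same doxastic state on their own. Such a revision is redundant.

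Liberatore proved redundancy coNP-complete for lexicographic revisions, and placed it in $\Delta^p_2$ for heterogeneous sequences, which may mix different operators [Lib24, Lib25]. The main theorem of [Lib25] is that it is $\mathrm{D}^p$-hard for natural and severe revisions. From the flat doxastic state, that article proves NP-hardness. It also gives a polynomial algorithm for two lexicographic Horn revisions. It asks where the problem lies between $\mathrm{D}^p$ and $\Delta^p_2$, and whether three Horn revisions are already hard.

Both questions are answered here. The first is answered for every set of the eight operators defined in [Lib25]: lexicographic [Nay94], natural [Bou96], restrained [BM06], severe, moderate severe, very radical [Rot09], deep severe and full meet revision.

- Redundancy is coNP-complete if only lexicographic and very radical revisions are allowed.
- It is $\Theta^p_2$-complete if full meet or deep severe revisions are allowed, and no others except possibly very radical ones.
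- It is $\Delta^p_2$-complete in all other cases.

The case singled out in [Lib25] is forgetting the oldest revision of an initially ignorant agent. The classification survives this restriction, with one exception: sequences of severe revisions alone become $\Theta^p_2$-complete.

Short sequences give two further results.

- One natural revision followed by one severe revision, the pattern proved $\mathrm{D}^p$-hard in [Lib25], is $\Theta^p_2$-complete when the initial state is part of the input.
- From the flat state, every fixed number of Horn revisions is polynomial, whatever their operators. For lexicographic revisions, the degree obtained is optimal under the Strong Exponential Time Hypothesis.

The closest other work is on inference [Lib97, Lib23]. Inference is $\Delta^p_2$-complete for lexicographic, moderate severe, natural, restrained and severe revisions, and is in $\Theta^p_2$ for full meet revisions. The reductions below locate the greatest model of a formula by the two mechanisms that [Lib23] calls lexicographic-finding and bottom-refining. Hardness for the *last* natural or severe revision follows readily from inference. The first revision needs more: its effect on the whole order must outlive the computation, and then disappear exactly when the answer is positive.

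Section 2 contains the definitions and Section 3 the classification. Sections 4 and 5 prove its $\Delta^p_2$ and $\Theta^p_2$ parts. Section 6 is about short sequences, and Section 7 lists what remains open.

## 2 Definitions

### 2.1 Doxastic states

A doxastic state is a connected preorder on the models of a finite alphabet. It is written as its sequence of classes $C=[C(0),\ldots,C(k)]$, the most believed first. Empty classes are dropped. The minimal models of a formula $A$ are denoted $\min(A)$. The flat state $\emptyset$ has a single class.

The *spheres* of $C$ are the sets $C(0)\cup\cdots\cup C(i)$ [Gro88]. Two states coincide if and only if they have the same spheres.

An initial state is given as a list of formulae. Each model is in the class of the first formula it satisfies, or in a final class if it satisfies none.

### 2.2 Notation simplifications

Juxtaposition is conjunction. A formula is identified with its set of models, and a model with the conjunction of its literals. Two sets *meet* if they intersect. The state $[A,\neg A]$ is denoted $C_A$.

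### 2.3 Belief revision

The operators of [Lib25] are conveniently written in terms of ranks. Let $r$ map the models to $\{0,\ldots,R-1\}$ so that $I\le_C J$ if and only if $r(I)\le r(J)$. Let $\mu$ and $\nu$ be the least and the greatest rank of a model of $A$. Revising by $A$ raises a set of models and produces the order of the following new ranks.

| Operator | Raised set | Rank inside it | Rank outside it |
|---|---|---|---|
| lexicographic, lex | $A$ | $r$ | $R+r$ |
| very radical, vrad | $A$ | $r$ | $R$ |
| moderate severe, msev | $A$ | $r$ | $R+\max(r,\mu)$ |
| deep severe, dsev | $A$ | $r$ | $R+\max(r,\nu)$ |
| natural, nat | $\min(A)$ | $0$ | $1+r$ |
| restrained, res | $\min(A)$ | $0$ | $1+2r$ on $A$, $2+2r$ on $\neg A$ |
| severe, sev | $\min(A)$ | $0$ | $1+\max(r,\mu)$ |
| full meet, full | $\min(A)$ | $0$ | $1$ |

Revising formulae are assumed consistent, and all reductions respect this assumption. Alternatively, the six operators other than lex and vrad may ignore inconsistent formulae. The upper bounds are unaffected, since a preliminary round of satisfiability checks removes these revisions.

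Four facts are read off the table.

**(F1)** After any revision by $A$, the first class is the previous $\min(A)$.

**(F2)** If $A$ meets $C(0)$, then $C\,\mathrm{msev}(A)=C\,\mathrm{lex}(A)$.

**(F3)** If $A$ meets $C(0)$, then nat, res and sev produce a state that begins with $C(0)\cap A$ and $C(0)\setminus A$.

**(F4)** With $B$ ranging over the old spheres, the new spheres are:

- for sev, $\min(A)$ and every $B$ that meets $A$;
- for full, $\min(A)$ and $\mathsf{true}$;
- for vrad, every nonempty $BA$ and $\mathsf{true}$;
- for dsev, every nonempty $BA$ and every $B$ that contains $A$.

### 2.4 Redundancy of revisions

**Definition 1.** Given an initial state, a sequence of revisions and one of its positions, the *long run* applies the whole sequence and the *short run* skips that position. The revision there is *redundant* if the two runs end in the same state.

*Initial redundancy* is the subproblem where the state is flat and the position is the first. A sequence is *over* a set of operators $O$ if all its operators are in $O$.

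### 2.5 Complexity classes

The class $\Delta^p_2$ is polynomial time with an NP oracle. Its subclass $\Theta^p_2$ allows one round of parallel queries. Any constant number of rounds gives the same class [BH91]. Both classes are closed under complement and contain $\mathrm{D}^p$.

Hardness is proved by polynomial many-one reductions from two problems.

**Greatest.** The input is a satisfiable formula $F$ over $x_1,\ldots,x_n$. Let $G$ be its lexicographically greatest model, with $x_1$ the most significant variable. Deciding $G\models x_n$ is $\Delta^p_2$-complete [Kre88]. The model $G$ is assumed neither all true nor all false. This is enforced by conjoining two new most significant variables, one of them negated.

**Even.** The input is a list $H_1,\ldots,H_{2n}$ of formulae on disjoint alphabets, in which the unsatisfiable ones precede the satisfiable ones. The question is whether the first satisfiable formula has an even index, that is, whether the number of satisfiable formulae is odd. Every problem to which these instances reduce is $\Theta^p_2$-hard [Wag87]. The last two formulae are assumed satisfiable, since appending $\mathsf{true}$ twice does not change the answer.

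All other variables in the reductions are fresh.

## 3 Heterogeneous sequences of revisions

The main result covers all 255 nonempty sets of operators.

**Theorem 1.** *Let $O$ be a nonempty set of the eight operators. Redundancy in sequences over $O$ is:*

1. *coNP-complete if $O\subseteq\{\mathrm{lex},\mathrm{vrad}\}$;*
2. *$\Theta^p_2$-complete if $O\subseteq\{\mathrm{vrad},\mathrm{full},\mathrm{dsev}\}$ and $O\ne\{\mathrm{vrad}\}$;*
3. *$\Delta^p_2$-complete otherwise.*

*Hardness holds from the flat state. Initial redundancy has the same complexity, except that it is $\Theta^p_2$-complete for $O=\{\mathrm{sev}\}$.*

*Proof.* The proof assembles the lemmas that follow. Case 1 is given by Lemmas 1 and 2, and case 2 by Lemmas 8, 9 and 11.

In case 3, membership is Lemma 1. If $O$ contains nat, res or msev, initial redundancy is hard by Lemma 4 or Lemma 7. Otherwise $O$ contains lex or sev, since case 2 does not apply.

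- If $O$ contains lex, it also contains sev, dsev or full, since case 1 does not apply. Lemma 7 proves initial redundancy hard.
- If $O$ contains sev and another operator but not lex, that operator is vrad, dsev or full. Lemma 6 proves initial redundancy hard.
- If $O=\{\mathrm{sev}\}$, Lemma 5 proves redundancy hard from the flat state. Lemmas 10 and 11 classify initial redundancy. ∎

In terms of forgetting, the theorem closes the gap left in [Lib25].

**Corollary 1.** *Checking whether forgetting a revision loses information is $\Delta^p_2$-complete for sequences over $\{\mathrm{nat},\mathrm{sev}\}$. It remains so for the first of a sequence of natural revisions from the flat state.*

The general upper bound and the lexicographic case are due to Liberatore [Lib24, Lib25]. Short proofs covering all eight operators are included.

**Lemma 1.** *Redundancy is in $\Delta^p_2$. It is in coNP over $\{\mathrm{lex},\mathrm{vrad}\}$.*

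*Proof.* For each run, keep a circuit that computes the rank of a model. A revision at most triples $R$, so ranks have polynomially many bits. The values $\mu$ and $\nu$ are found by binary search with an NP oracle. The table then extends the circuit by polynomially many gates. A final query asks whether the two runs compare some pair of models differently.

The rows of lex and vrad use neither $\mu$ nor $\nu$. Only the final query remains, and redundancy is its negative answer. ∎

**Lemma 2.** *Initial redundancy is coNP-hard for each single operator.*

*Proof.* Given a formula $H$, consider the sequence $[a\vee\neg H,\ b]$. If $H$ is unsatisfiable, the first revision leaves the state flat and is redundant. Otherwise the runs end with the different first classes $(a\vee\neg H)b$ and $b$. ∎

## 4 Sequences that are $\Delta^p_2$-hard

All reductions in this section are from Greatest.

### 4.1 Natural and restrained revisions

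Two consecutive revisions can try to add a formula to the current beliefs without losing them in case of failure. Repeating the attempt on each variable finds $G$. For $Z$ either $\mathsf{true}$ or a variable $z$, define

$$\mathrm{search}(Z)=[\,ZF,\ Z(u_1\to x_1),\ Zu_1,\ \ldots,\ Z(u_n\to x_n),\ Zu_n\,]$$

and let $U=u_1\cdots u_n$.

**Lemma 3.** *The following hold for each of nat, res and sev.*

1. *Let the first class $E$ entail $Z$, and let $u$ be a variable on which neither $E$ nor $X$ depends. After revising by $Z(u\to X)$ and $Zu$, the first class is $EXu$ if $EX$ is consistent, and $Eu$ otherwise.*
2. *If the first revision of $\mathrm{search}(Z)$ produces the first class $ZF$, the last produces the first class $ZGU$.*

*Proof.* The formula $Z(u\to X)$ meets $E$, since it contains $E\neg u$. By (F3), the new state begins with $E(u\to X)$ and $Eu\neg X$. The minimal models of $Zu$ are therefore $EXu$ if this set is nonempty. Otherwise they are $Eu\neg X$, which then equals $Eu$. Claim 1 follows from (F1).

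By claim 1, the search considers $x_1,\ldots,x_n$ in order. It conjoins each to the first class exactly when the result is consistent. This greedy procedure computes $G$. ∎

The next reduction stores the effect of the first revision in the order of two models. The last revision may then overwrite that order.

**Lemma 4.** *Initial redundancy is $\Delta^p_2$-hard over $\{\mathrm{nat}\}$ and over $\{\mathrm{res}\}$.*

*Proof.* The alphabet comprises $z$ and the variables $x_i$ and $u_i$. Let $I$, $J$ and $K$ be three distinct models that falsify $z$. The sequence is

$$[\,I,\ \ \mathrm{search}(z),\ \ K,\ \ I\vee J,\ \ J\vee K,\ \ J,\ \ z,\ \ I\vee z\neg x_n\,].$$

Neither operator changes the comparison of two models that both falsify the revision.

Let $V$ be the set of all models except $I,J,K$. The two runs order $V$ in the same way until the last revision. Indeed, each earlier formula is either disjoint from $V$ or contained in it. In the first case, the order on $V$ does not change. In the second, the old order on $V$ determines the minimal models of the formula, and hence the new order on $V$.

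By Lemma 3, both runs complete the search with the single model $M=zGU$ as their first class. At that point $I<J$ holds in the long run, while $I$ and $J$ are tied in the short run. The next four revisions produce the following states, where $D$ is the common order on $V$.

| Revision | Long run | Short run |
|---|---|---|
| $K$ | $[K,\ldots]$ | $[K,\ldots]$ |
| $I\vee J$ | $[I,K,\ldots]$ | $[I\vee J,K,\ldots]$ |
| $J\vee K$ | $[K,I,\ldots]$ | $[J,I,K,\ldots]$ |
| $J$ | $[J,K,I,D]$ | $[J,I,K,D]$ |

These four formulae are disjoint from $V$, so $D$ still begins with $M$. Revising by $z$ raises $M$ and gives

$$[M,J,K,I,D']\qquad\text{and}\qquad[M,J,I,K,D']$$

for a common order $D'$. The last revision depends on $G$.

**$G$ satisfies $x_n$.** The model $M$ falsifies $I\vee z\neg x_n$. The only minimal model of this formula is $I$ in both runs. Both end in $[I,M,J,K,D'']$, where $D''$ is $D'$ for nat, and is $D'$ with its classes split by $z\neg x_n$ for res. The first revision is redundant.

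**$G$ falsifies $x_n$.** The only minimal model is $M$. The long run keeps $K<I$ and the short run keeps $I<K$. The first revision is not redundant. ∎

### 4.2 Severe revision

The redundancy of a final severe revision is an inference problem. The next lemma is thus essentially contained in [Lib23].

**Lemma 5.** *Redundancy over $\{\mathrm{sev}\}$ is $\Delta^p_2$-hard from the flat state.*

*Proof.* By (F4), $\mathrm{sev}(A)$ leaves a state unchanged if and only if its first class entails $A$. By Lemma 3, the last revision of $[\mathrm{search}(\mathsf{true}),\ x_n]$ is redundant if and only if $G\models x_n$. ∎

A single revision of another kind moves the hardness to the first position.

**Lemma 6.** *Initial redundancy over $\{\mathrm{sev},\mathrm{op}\}$ is $\Delta^p_2$-hard when op is vrad, dsev or full.*

*Proof.* The sequence comprises the severe revisions

$$[\,y,\ \ \mathrm{search}(\mathsf{true}),\ \ v\to(\neg y\vee x_n),\ \ v\,]$$

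followed by $\mathrm{op}(y)$.

Call the runs *aligned* if the spheres $B$ of the short run do not depend on $y$, and the spheres of the long run are the sets $yB$ and $\mathsf{true}$. They are aligned before the search. A severe revision by a formula not mentioning $y$ preserves alignment by (F4), because such a formula meets $yB$ exactly when it meets $B$. After the search, the runs are therefore aligned, with first classes $yGU$ and $GU$.

**$G$ satisfies $x_n$.** Both first classes entail $v\to(\neg y\vee x_n)$, so this revision changes nothing. The revision by $v$ preserves alignment. Intersecting the spheres with $y$ then gives the same sets in both runs, one of which is $y$. No sphere other than $y$ and $\mathsf{true}$ contains $y$. By (F4), each choice of $\mathrm{op}(y)$ produces the same state in both runs.

**$G$ falsifies $x_n$.** By Lemma 3, the first class of the long run before $\mathrm{op}(y)$ is $yGUv$. The first two spheres of the short run are $GUv\neg y$ and $GU(\neg v\vee\neg y)$. The set $\min(y)$ is thus $yGUv$ in the long run and $yGU\neg v$ in the short run. The final states differ by (F1). ∎

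### 4.3 Moderate severe revision and mixtures with lexicographic revision

Here the first revision cuts every class in two halves. A later revision merges the models up to a certain point. The cut matters only if that point falls between two halves.

**Lemma 7.** *Initial redundancy is $\Delta^p_2$-hard over each of $\{\mathrm{msev}\}$, $\{\mathrm{lex},\mathrm{sev}\}$, $\{\mathrm{lex},\mathrm{dsev}\}$ and $\{\mathrm{lex},\mathrm{full}\}$.*

*Proof.* For the last set, the sequence is

$$[\,\mathrm{lex}(y),\ \mathrm{lex}(x_n),\ldots,\mathrm{lex}(x_1),\ \mathrm{full}(F(x_n\to y))\,].$$

The long run ends in $C_{Gy}$ and the short run in $C_{G(x_n\to y)}$. These coincide if and only if $G\models x_n$.

For the other three sets, let $A=zF(y\equiv\neg x_n)$. The sequence is

$$[\,\mathrm{rev}(y),\ \mathrm{rev}(l_n),\ldots,\mathrm{rev}(l_1),\ \mathrm{op}(A),\ \mathrm{rev}(y)\,]$$

with the following choices.

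| rev | op | $l_i$ |
|---|---|---|
| msev | msev | $x_i$ |
| lex | sev | $x_i$ |
| lex | dsev | $\neg x_i$ |

Each revision before $\mathrm{op}(A)$ meets the current first class, and so acts lexicographically by (F2). A *layer* is a set of four models that agree on $x_1,\ldots,x_n$. Before $\mathrm{op}(A)$, the classes of the short run are the layers. Their lexicographic order is decreasing in the first two rows and increasing in the third. The long run also splits each layer, putting $y$ before $\neg y$.

The formula $A$ has one model in each layer that satisfies $F$, and none in the others. Let $M$ be its model in layer $G$. In both runs, $M$ is the only minimal model of $A$ in the first two rows, and its only maximal model in the third. Consequently, $\mathrm{op}(A)$ produces, in order:

1. the raised set, which is $A$ or $\{M\}$, sorted in the same way in both runs;
2. a single class $B$, made of the models $I\le M$ that are not raised;
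3. the remaining models, in their previous order.

**$G$ satisfies $x_n$.** Then $M$ falsifies $y$. In both runs, the models $I\le M$ are those of the layers up to and including $G$. The class $B$ is therefore the same in both. The two states differ only in part 3, and only on pairs of models that disagree on $y$. A final $\mathrm{lex}(y)$ makes them equal.

So does a final $\mathrm{msev}(y)$. The class $B$ contains $Gy\neg z$, so the least sphere that meets $y$ is the same in both runs. The same models of $\neg y$ are therefore merged.

**$G$ falsifies $x_n$.** Then $M$ satisfies $y$. Let $I$ and $J$ be the models of $\neg y\neg z$ in the first layer and in layer $G$. These layers differ because $G$ is neither all true nor all false. Neither model is raised. In the short run, both are in $B$. In the long run, $I$ is in $B$ while $J$ is in part 3.

The final revision acts lexicographically. For msev this follows from (F2), since the first class is $\{M\}$. It leaves $I$ and $J$ tied in the short run and strictly ordered in the long run. ∎

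## 5 Sequences that are $\Theta^p_2$-complete

### 5.1 Deep severe, full meet and very radical revisions

Under these operators, what a sphere becomes does not depend on the other spheres. Only its survival does. All candidates can be followed in parallel.

A *seed* is a sphere of the initial state, born at time $0$, or the formula $A_s$ of the $s$-th revision, born at time $s$. The *trace* of a seed $\sigma$ born at time $s$ starts with $\sigma_s=\sigma$ and continues for $t>s$ by

$$\sigma_t=\begin{cases}\sigma_{t-1}&\text{if revision $t$ is deep severe and }A_t\models\sigma_{t-1},\\ \sigma_{t-1}A_t&\text{otherwise.}\end{cases}$$

The initial seeds are *alive* at time $0$, and each revision adds its own seed to the alive ones. A full meet revision at time $t$ then discards all alive seeds but one, whose $\sigma_t$ is the smallest nonempty one.

**Lemma 8.** *In a sequence over $\{\mathrm{vrad},\mathrm{full},\mathrm{dsev}\}$, the spheres at time $t$ are $\mathsf{true}$ and the nonempty sets $\sigma_t$ of the alive seeds. Redundancy in such sequences is in $\Theta^p_2$.*

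*Proof.* The first claim follows from (F4) by induction on $t$. The new seed accounts for $\mathsf{true}\wedge A_t$.

- Under vrad, every other sphere is intersected with $A_t$.
- Under full, these intersections form a chain, whose smallest nonempty element is $\min(A_t)$.
- Under dsev, a sphere that contains $A_t$ is retained, and its intersection with $A_t$ is the new seed. Every other sphere is replaced by its intersection with $A_t$.

For the second claim, every $\sigma_t$ is a conjunction of seeds. A formula entails it exactly when it entails each of these seeds. A first round of queries asks for all entailments between two seeds. Its answers determine the traces of all seeds in both runs, alive or not.

The traces comprise polynomially many formulae of polynomial size. A second round asks which of them are consistent, which are valid and which entail which. Its answers determine the alive seeds, and whether the two final sets of spheres are equal. ∎

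**Lemma 9.** *Initial redundancy over $\{\mathrm{dsev}\}$ is $\Theta^p_2$-hard.*

*Proof.* An instance of Even is translated into $[q,A_1,\ldots,A_n,w]$, where

$$A_i=p_i\wedge\big(q\vee(H_{2i}\wedge(w\to H_{2i-1}))\big).$$

Let $E_i=A_i\cdots A_nw$. No formula after $A_i$ entails $p_i$, so the trace of $A_i$ ends in $E_i$. By Lemma 8, the final spheres of the short run are $E_1,\ldots,E_n$, $w$ and $\mathsf{true}$. The long run has these and the end of the trace of $q$.

The formula $A_i$ entails $q$ if and only if $H_{2i}$ is unsatisfiable. Let $k$ be the least index such that $H_{2k}$ is satisfiable. The trace of $q$ stays $q$ until $A_k$ turns it into $qA_k$. From then on it entails $p_k$, and every later formula is conjoined to it. It ends in $qE_k$, which is consistent.

Among the variables $p_i$, the formula $qE_k$ entails exactly $p_k,\ldots,p_n$. The only sphere of the short run it can equal is therefore $E_k$. The two are equal if and only if $\neg qE_k$ is unsatisfiable, that is, if and only if $H_{2k-1}H_{2k}\cdots H_{2n}$ is unsatisfiable.

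The alphabets are disjoint and $H_{2k},\ldots,H_{2n}$ are satisfiable. Redundancy is thus the unsatisfiability of $H_{2k-1}$. It holds exactly when the first satisfiable formula is $H_{2k}$ rather than $H_{2k-1}$. ∎

### 5.2 The first of a sequence of severe revisions

Severe revisions can compute $G$, but they do so in the inner spheres. Initial redundancy turns out to depend on the outermost only. The *base* of a non-flat state is its largest sphere other than $\mathsf{true}$.

**Lemma 10.** *Initial redundancy over $\{\mathrm{sev}\}$ is in $\Theta^p_2$.*

*Proof.* A severe revision by a tautology changes nothing. If the first formula is a tautology, it is redundant. Otherwise, delete all tautologies. If only the first formula is left, it is not redundant. Let the remaining sequence be $[A_1,\ldots,A_m]$ with $m\ge2$.

By (F4), revising by $A$ keeps the base if $A$ meets it. Otherwise it produces the state $C_A$, whose base is $A$.

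From $A_2$ on, the runs satisfy an invariant: *either their states are equal, or their bases are different and meet each other.*

After $A_2$, the short run is in $C_{A_2}$. The long run is there too if $A_2$ is equivalent to $A_1$ or disjoint from it. Otherwise the bases are $A_1$ and $A_2$, which differ and meet.

Equal states remain equal. Suppose that the bases $B$ and $B'$ differ and meet, and let $A$ be the next formula.

- If $A$ meets both, the bases do not change.
- If $A$ meets neither, both states become $C_A$.
- If $A$ meets only one, say $B$, the new bases are $B$ and $A$. They meet. They differ because $B$ meets $B'$ while $A$ does not.

By the invariant, the final states are equal if and only if their bases are. Each base is one of the formulae, identified by pairwise consistency checks. One round of queries suffices: the validity of each formula, and the consistency and equivalence of each pair. ∎

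### 5.3 Hardness for full meet and severe revisions

One reduction serves both operators. Each of its blocks acts on two possible states, and keeps them, swaps them or merges them.

**Lemma 11.** *Initial redundancy is $\Theta^p_2$-hard over $\{\mathrm{full}\}$ and over $\{\mathrm{sev}\}$.*

*Proof.* An instance of Even is translated into

$$[\,P_0,Q_0,\ \ T_1,P_1,Q_1,\ \ \ldots,\ \ T_n,P_n,Q_n\,]$$

where $P_0=a_0b_0$, $Q_0=c_0d_0$ and, for $i\ge1$,

$$\begin{aligned}
T_i&=d_{i-1}\,(a_{i-1}\to H_{2i-1}),\\
P_i&=a_ib_i\,\neg b_{i-1}\,(c_{i-1}\to H_{2i}),\\
Q_i&=c_id_i\,\neg d_{i-1}.
\end{aligned}$$

The following pairs are inconsistent:

- $\{P_{i-1},P_i\}$, $\{Q_{i-1},Q_i\}$ and $\{T_i,Q_i\}$;
- $\{P_{i-1},T_i\}$, if $H_{2i-1}$ is unsatisfiable;
- $\{Q_{i-1},P_i\}$, if $H_{2i}$ is unsatisfiable.

A set of these formulae that includes no such pair is consistent. To satisfy it, choose a model of each satisfiable $H_j$, and make a fresh variable true exactly when it is a conjunct of a formula in the set.

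Both operators obey the following rule by (F4). Suppose that $C_B$ is revised by formulae that are jointly consistent with $B$. Then all spheres but $\mathsf{true}$ stay within $B$. A further revision by a formula $A$ inconsistent with $B$ produces $C_A$. This is called a *restart* at $A$.

Let $\alpha_i=\emptyset[P_i,Q_i]$ and $\beta_i=\emptyset[Q_i]$. They differ, since their first classes are $P_iQ_i$ and $Q_i$. The block $[T_i,P_i,Q_i]$ acts as follows.

| State before | Condition | Restarts | State after |
|---|---|---|---|
| $\alpha_{i-1}$ | $H_{2i-1}$ satisfiable | at $P_i$ | $\alpha_i$ |
| $\alpha_{i-1}$ | $H_{2i-1}$ unsatisfiable | at $T_i$ and $Q_i$ | $\beta_i$ |
| $\beta_{i-1}$ | $H_{2i}$ satisfiable | at $Q_i$ | $\beta_i$ |
| $\beta_{i-1}$ | $H_{2i}$ unsatisfiable | at $P_i$ | $\alpha_i$ |

The long run enters the first block in $\alpha_0$, the short run in $\beta_0$. Block $i$ merges the two states exactly when one of $H_{2i-1}$ and $H_{2i}$ is satisfiable and the other is not. Such a block exists if and only if the first satisfiable formula has an even index. ∎

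## 6 Short sequences of revisions

A *cell* of a sequence with formulae $A_1,\ldots,A_m$ is the conjunction of an initial class with either $A_i$ or $\neg A_i$ for each $i$. From the flat state, the cells are the Q-combinations of [Lib25]. They are useful for all eight operators.

**Lemma 12.** *Given the list of the nonempty cells, redundancy is decided in time polynomial in $m$ and the length of the list.*

*Proof.* By induction on the revisions, ranks are constant on each cell in both runs. The values $\mu$ and $\nu$ are the least and greatest ranks of the nonempty cells within the revising formula. The table of Section 2.3 can thus be applied to the nonempty cells in place of the models. ∎

### 6.1 A natural and a severe revision

The reduction in [Lib25] uses only two revisions. Their exact complexity is the following.

**Theorem 2.** *For every fixed length, redundancy is in $\Theta^p_2$. The redundancy of $\mathrm{nat}(A)$ in $[\mathrm{nat}(A),\mathrm{sev}(B)]$ is $\Theta^p_2$-complete when the initial state is part of the input.*

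*Proof.* For a fixed length, there are linearly many cells. One round of queries finds the nonempty ones, and Lemma 12 applies.

Hardness is from the complement of Even. The initial state is the list $[e_1,\ldots,e_n]$. Its classes before the final one are $E_i=\neg e_1\cdots\neg e_{i-1}e_i$. Its spheres are $D_i=E_1\vee\cdots\vee E_i$ and $\mathsf{true}$. Let

$$A=c\wedge\bigvee_iE_iH_{2i-1},\qquad B=\neg c\wedge\bigvee_iE_iH_{2i}.$$

Let $p$ and $q$ be the least indexes such that $H_{2p-1}$ and $H_{2q}$ are satisfiable. The set $M=\min(A)$ is contained in $E_p$ and does not meet $B$.

Both runs end with the sphere $\mathsf{true}$ and the same first sphere $\min(B)\subseteq E_q$. Their other spheres are $D_j\cup M$ in the long run and $D_j$ in the short run, for $j\ge q$.

If $p\le q$, these coincide. If $p>q$, then $D_q$ is not a sphere of the long run: it does not contain $M$, and it differs from $\min(B)$ because it meets $c$. Finally, $p\le q$ holds exactly when the first satisfiable formula has an odd index. ∎

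### 6.2 Horn sequences

The obstacle met in [Lib25] at length three is that a cell need not be Horn. It is however a short disjunction of Horn formulae, because a conjunction of clauses is false only if one of its clauses is. Differences and disjunctions of Horn theories are studied in depth by Eiter, Ibaraki and Makino [EIM00, EIM01]. Only this elementary expansion is needed here.

Let $N$ be the total number of clauses and literal occurrences in the sequence. Time is measured on a random access machine.

**Theorem 3.** *For every fixed $m$, redundancy in a sequence of $m$ Horn revisions from the flat state is decided in time $O(N^m)$, for every position and every choice among the eight operators.*

*Proof.* By Lemma 12, it suffices to check each of the $2^m$ cells for emptiness. Suppose that a cell negates $j$ formulae. It is nonempty if and only if a clause can be chosen from each of them so that the negations of the chosen clauses are jointly consistent with the other $m-j$ formulae.

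There are at most $N^j$ choices. A negated clause is a conjunction of literals, so each choice is a Horn satisfiability test, which takes time $O(N)$ [DG84]. This is within the bound when $j<m$.

When $j=m$, the test only looks for complementary literals in the chosen clauses. It takes time linear in their lengths, which add up to $O(mN^m)$ over all choices. ∎

The growth of the exponent cannot be avoided under standard assumptions. The reason is that each revision can choose a block of inputs of a circuit.

**Lemma 13.** *Let $\Gamma$ be a circuit with binary gates, whose inputs form $k\ge1$ blocks of $\ell\ge1$ bits. There is a sequence of $k+1$ lexicographic Horn revisions whose first is redundant from the flat state if and only if $\Gamma$ is unsatisfiable. Its size and construction time are $O(k(|\Gamma|+\ell2^\ell))$.*

*Proof.* The circuit is encoded in the usual dual-rail way, with two variables $g^0$ and $g^1$ for each input or gate $g$. The Horn formula $H$ comprises:

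- the unit clause $a$;
- the clauses $h_1^{b}h_2^{c}\to g^{f(b,c)}$, for each gate $g=f(h_1,h_2)$ and all $b,c\in\{0,1\}$;
- the clause $\neg o^0$, where $o$ is the output.

The Horn formula $D_j$ has a clause $\bigvee_x\neg x^{v(x)}$ for each assignment $v$ to block $j$, where $x$ ranges over that block. The sequence is

$$[\,H,\ HD_1,\ \ldots,\ HD_k\,].$$

All these formulae are satisfied by making only $a$ true.

The first lexicographic revision only breaks the ties left by the others. It is redundant if and only if any two models that agree on all $HD_j$ also agree on $H$. The models that satisfy some $HD_j$ all satisfy $H$. The models that satisfy none include those of $\neg a$, which falsify $H$. Redundancy is therefore the unsatisfiability of $H\neg D_1\cdots\neg D_k$.

If an input satisfies $\Gamma$, make $a$ true, and make $g^b$ true exactly when $g$ has value $b$. This satisfies $H$ and falsifies every $D_j$.

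Conversely, a model of $H\neg D_1\cdots\neg D_k$ falsifies a clause of each $D_j$. These clauses give an input $v$ such that every $x^{v(x)}$ is true. By induction on the circuit, $g^b$ is true whenever $g$ has value $b$ on $v$. Since $o^0$ is false, $v$ satisfies $\Gamma$. ∎

The Strong Exponential Time Hypothesis states that for every $\delta>0$ there is a $q$ such that $q$-CNF satisfiability on $n$ variables is not decidable in time $O(2^{(1-\delta)n})$ [IP01].

The class W[P] comprises the problems with a parameter $\kappa$ that are decided in nondeterministic time $f(\kappa)n^{O(1)}$ with at most $h(\kappa)\log n$ nondeterministic bits, for computable $f$ and $h$ [FG06].

**Theorem 4.** *Consider initial redundancy for $m$ lexicographic Horn revisions.*

1. *Under the Strong Exponential Time Hypothesis, it is not decidable in time $O(N^{m-\varepsilon})$ for any fixed $m\ge2$ and $\varepsilon>0$.*
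2. *With $m$ as the parameter, its complement is W[P]-complete under fixed-parameter reductions.*

*Proof.* The first claim uses the standard splitting of the variables into blocks, as in [PW10]. Assume $\varepsilon<1$ without loss of generality. Split the $n$ variables of a $q$-CNF formula into $m$ blocks of $\ell=\lceil n/m\rceil$, adding unused variables if needed.

Let $\Gamma$ be the disjunction of the $2^\ell$ restrictions of the formula by the assignments to the last block. It has $m-1$ blocks of inputs, and is satisfiable exactly when the formula is. Lemma 13 produces $m$ revisions of size $N\le2^{n/m}n^{O(1)}$. Time $O(N^{m-\varepsilon})$ would decide satisfiability in time $2^{(1-\varepsilon/m)n}n^{O(1)}$ for every $q$, against the hypothesis.

For membership in W[P], guess two cells, and for each of them a clause of every formula it negates. This takes $O(m\log N)$ bits. Verify that both cells are nonempty as in Theorem 3. Lexicographic ranks are computed from the cell alone, so it is polynomial to check that the runs compare the two cells differently.

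For hardness, simulate the machine of a problem in W[P] on a given instance by a circuit whose inputs are the nondeterministic bits. Arrange them in $h(\kappa)$ blocks of $\lceil\log n\rceil$. Lemma 13 produces $h(\kappa)+1$ revisions in fixed-parameter time. The first is irredundant exactly when the machine accepts. ∎

## 7 Conclusions

The cost of telling whether a revision can be safely forgotten depends on the operators in use. For the eight considered, the problem is complete for one of coNP, $\Theta^p_2$ and $\Delta^p_2$. In particular, the known general upper bound is tight, even for the oldest revision of an initially ignorant agent.

Mixing operators is itself a source of complexity. Lexicographic revision alone is coNP-complete and full meet revision alone is $\Theta^p_2$-complete, but together they are $\Delta^p_2$-complete. Mixing is not necessary, however: natural, restrained and moderate severe revisions each reach that class alone, even for initial redundancy.

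Horn sequences from the flat state are polynomial at every constant length, including three. Yet lexicographic ones admit no algorithm running in time $f(m)N^{O(1)}$ with $f$ computable, unless W[P] = FPT.

Some cases are not covered. Horn sequences of unbounded length are not classified operator by operator. Neither are sequences of arbitrary formulae of a fixed length from the flat state. Plain severe revision, refinement and contraction [Rot09, Lib23] are outside the classification.
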